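# The Limits of Directional Alignment in Zeroth-Order Optimization: Exact Error Exponents on Large Gradient Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma & Huang (2025) introduced directionally aligned perturbations (DAPs) to estimate the large coordinates of a gradient more accurately at no cost in total variance. They measured this accuracy by the $\tau$-MSE, the squared error on coordinates larger than $\tau$. We determine how small the $\tau$-MSE can be made with $b$ directional derivatives, uniformly over the dimension and over gradients in the unit ball. The error of DAPs decays as $1/b$, even when they are given the true gradient. With two rounds of queries, as in the practical DAP scheme, the optimal error decays exponentially, and its exponent is the cutoff rate of the Gaussian channel with signal-to-noise ratio $A=\tau^2/(1-\tau^2)$. A third round raises the exponent to $A/2$, and further adaptivity does not improve it. We also find the exact leading constant for one round. All three limits are attained by unbiased estimators whose total variance is asymptotically minimal.

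## 1 Introduction

*Zeroth-order optimization (ZOO)* replaces gradients by differences of function values. It is used when the objective is a black box (Spall, 1992; Nesterov & Spokoiny, 2017) and when backpropagation needs too much memory (Malladi et al., 2023). The number of evaluations per step is often far below the dimension, so one must decide which parts of the gradient to estimate well.

In this paper, we study the estimation of $a=\nabla f(x)\in\mathbb R^d$ from two-point queries as the perturbation stepsize tends to zero:

$$\lim_{\mu\to0}\frac{f(x+\mu v)-f(x)}{\mu}=a^\top v. \tag{1}$$

The standard estimator averages $(a^\top v)v$ over $b$ independent perturbations with $\mathbb E vv^\top=I_d$. Perturbations of fixed length give total variance $(d-1)\|a\|^2/b$. Ma & Huang (2025) showed that DAPs, defined by $(a^\top v)^2=\|a\|^2$, give the same total variance. In their experiments, DAPs improve on Gaussian and spherical perturbations in the criterion

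$$\tau\text{-MSE}(\hat a):=\mathbb E\sum_{i\in S}(\hat a_i-a_i)^2,\qquad S:=\{i:|a_i|>\tau\}. \tag{2}$$

Their practical scheme has two rounds: it estimates the gradient and then aligns new perturbations with the estimate. Their work does not say how large such a gain can be. This is our first question:

> *Q1: What is the smallest $\tau$-MSE attainable with $b$ queries, and how does it depend on the number of rounds?*

**Contribution 1**: We prove lower bounds for arbitrary estimators with one round, two rounds, and unrestricted adaptivity (Theorem 2.3). The two-round bound reduces the design of perturbations to an energy minimization problem whose value is the cutoff rate of the Gaussian channel.

Criterion (2) ignores small coordinates, so an estimator could score well on it and still be useless as a stochastic gradient. This raises a second question:

> *Q2: Can these limits be reached without giving up unbiasedness or minimum total variance?*

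**Contribution 2**: We match all three lower bounds, including their constants, by unbiased estimators with total variance at most $(1+o(1))d/b$ (Theorem 3.1). Their query counts do not depend on $d$.

**Contribution 3**: We compare DAPs with these limits. A DAP that knows the gradient has exactly the $\tau$-MSE of a Rademacher perturbation that does not (Proposition 2.2). For small $\tau$ and $\epsilon$, the number of queries needed for $\tau$-MSE at most $\epsilon$ is asymptotically:

| Exact DAP | Best, one round | Best, two rounds | Best, three or more rounds |
|---|---|---|---|
| $\dfrac1{\tau^2\epsilon}$ | $\dfrac1{4\tau^2\epsilon}$ | $\dfrac4{\tau^2}\log\dfrac1\epsilon$ | $\dfrac2{\tau^2}\log\dfrac1\epsilon$ |

### 1.1 Paper Structure

Section 2 defines the model, evaluates DAPs, and states the lower bounds. Section 3 states the matching upper bounds, and Section 4 constructs the estimators. Appendix A discusses earlier work and the ideas we borrow from it. Appendices B and C contain the full proofs.

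## 2 The Derivation of Lower Bounds on the $\tau$-MSE

We assume that a bound on the gradient norm is known, and rescale so that $\|a\|\le1$.

**Definition 2.1** ($r$-Round Estimator). *An $r$-round estimator makes at most $b$ queries of the form (1), in $r$ batches. Each batch may depend on internal randomness and on the answers to earlier batches. The output $\hat a$ is any measurable function of this information. Its risk is the supremum of (2) over $\|a\|\le1$.*

We first record what alignment achieves.

**Proposition 2.2.** *The standard estimator with $b$ independent DAPs and the standard estimator with $b$ independent Rademacher perturbations both have*

$$\tau\text{-MSE}=\frac1b\sum_{i\in S}\big(\|a\|^2-a_i^2\big).$$

*For $d\ge2$ and even $b$, Algorithm 2 of Ma & Huang (2025) has $\tau$-MSE at least $|S|\|a\|^2/(4b)$.*

*Proof.* In both of the first two cases $\mathbb E(a^\top v)^2v_i^2=\|a\|^2$, because one of the two factors is constant. Their Algorithm 2 averages a spherical estimate from $b/2$ queries with a second estimate that is conditionally unbiased. Its error is therefore at least a quarter of the error of the spherical estimate. One spherical query has variance $\frac d{d+2}(\|a\|^2+2a_i^2)-a_i^2\ge\|a\|^2/2$ in coordinate $i$. □

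To state the limits for general estimators, let

$$\ell:=b\tau^2,\qquad A:=\frac{\tau^2}{1-\tau^2},\qquad \Gamma(\tau):=\max_{k\in\{1,2,\dots\}}k(1-k\tau^2),$$

and, with $\kappa=\sqrt{1+A^2/4}$,

$$E(A):=\min_{0\le\rho<1}\Big\{\frac A4(1-\rho)-\frac12\log(1-\rho^2)\Big\}=\frac A4+\frac{1-\kappa}2+\frac12\log\frac{1+\kappa}2. \tag{3}$$

The function $E$ is the cutoff rate of the power-constrained Gaussian channel (Shannon, 1959; Gallager, 1968). It is increasing and concave, with $E(0)=0$ and $0<E(A)\le A/4$ for $A>0$.

Throughout, $\tau_0<1$ is fixed. **Unless stated otherwise, asymptotics are as $\ell\to\infty$, uniformly in $0<\tau\le\tau_0$, in $d$, and in $\|a\|\le1$.** In this range $\Gamma(\tau)\asymp\tau^{-2}$ and $bE(A)\asymp bA\asymp\ell$.

**Theorem 2.3.** *Let $d\ge b\ell$. The risk of every $r$-round estimator is at least*

*(a) $(1-o(1))\,\Gamma(\tau)/b$, if $r=1$;*

*(b) $\exp\{-(1+o(1))\,bE(A)\}$, if $r=2$ and $d\ge b\,e^{2bE(A)}$;*

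*(c) $\exp\{-(1+o(1))\,bA/2\}$, for every $r$.*

*Remark.* Evaluating $f(x)=a^\top x+\frac12\|x\|^2$ at any point is equivalent to one query (1). The theorem therefore also covers finite $\mu$ and arbitrary function-value queries.

*Proof.* The full proof is in Appendix B.1. We hide spikes of uncertain height in a Gaussian background. If the queries place energy $W_j$ on a spike at position $j$, its posterior variance is roughly $1/W_j$. With two rounds, the best allocation makes $W_j$ proportional to the square root of the first-round likelihood of $j$, which leads to (3). With more rounds, we bound from below the probability that the answers look as if the spike were absent. □

## 3 Optimal $\tau$-MSE with Minimum-Variance Unbiased Estimators

Adaptivity can do little for the total variance of an unbiased estimator, as the following standard argument shows. Draw $a$ uniformly from the unit sphere, and let $\Pi$ project onto the span of the queries. By rotation invariance, $\mathbb E\|\Pi a\|^2\le b/d$, and $a-\Pi a$ is symmetric given the queries and answers. Hence

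$$1=\mathbb E\,\hat a^\top a=\mathbb E\,\hat a^\top\Pi a\le\sqrt{\mathbb E\|\hat a\|^2\cdot b/d}.$$

The worst-case total variance is thus at least $d/b-1$. In high dimension, this limit and those of Theorem 2.3 can be reached together.

**Theorem 3.1.** *Let $d\ge b$. For each $r\in\{1,2,3\}$ there is an $r$-round estimator that is unbiased for every $a\in\mathbb R^d$, satisfies*

$$\sup_{\|a\|\le1}\mathbb E\|\hat a-a\|^2\le(1+o(1))\,d/b,$$

*and has risk at most*

*(a) $(1+o(1))\,\Gamma(\tau)/b$, if $r=1$;*

*(b) $\exp\{-(1-o(1))\,bE(A)\}$, if $r=2$;*

*(c) $\exp\{-(1-o(1))\,bA/2\}$, if $r=3$.*

*Proof.* The estimators are given in Section 4 and analyzed in Appendix C.1. □

For $d\le b$ the gradient can be read exactly, and the optimal risk is nonincreasing in $b$. The two theorems therefore give the query complexity.

**Corollary 3.2.** *Let $b_r(\tau,\epsilon)$ be the least number of queries with which $r$ rounds achieve risk at most $\epsilon$ in every dimension. As $\epsilon\to0$, uniformly in $\tau\le\tau_0$,*

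$$b_1\sim\frac{\Gamma(\tau)}\epsilon,\qquad b_2\sim\frac{\log(1/\epsilon)}{E(A)},\qquad b_r\sim\frac{2\log(1/\epsilon)}{A}\quad(3\le r\le\infty).$$

These results have two consequences for perturbation design:

(a) *The value of each round*: The second round changes the dependence on accuracy from $1/\epsilon$ to $\log(1/\epsilon)$. The third saves a further factor $A/(2E(A))$, which tends to $2$ as $\tau\to0$ and is unbounded as $\tau\to1$. Later rounds save nothing to leading order.

(b) *The division of the budget*: The practical DAP scheme splits its queries evenly between rounds. Our adaptive estimators spend all but $o(b)$ queries in the first round.

## 4 Construction of the Estimators

We use the parameters

$$K=2\lceil b\ell^{-1/2}\rceil,\qquad m=\lceil b\ell^{-1/4}\rceil,\qquad H=\exp(\ell^{9/8}),\qquad M=\lceil bH^2\rceil. \tag{4}$$

Thus $\tau^{-2}\ll K\ll m\ll b$, and $H$ grows faster than $e^{C\ell}$ for every fixed $C$.

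### 4.1 An Unbiased Sketch

The first tool estimates a nearly sparse vector without locating its support. It applies to any vector $z$ whose entries are known multiples of the corresponding entries of $a$, since every linear function of $z$ is then one query. The fixed matrix $\Phi\in\mathbb R^{m\times M}$ comes from Lemma C.1.

---
**Algorithm 1:** A one-round sketch of $z$

1. Draw independent uniform buckets $h(j)\in[M]$ and signs $\xi_j\in\{\pm1\}$. Define $u\in\mathbb R^M$ by $u_p=\sum_{j:h(j)=p}\xi_jz_j$.
2. Draw an $m\times M$ Rademacher matrix $\Psi$. Query $\Phi u$ and $\Psi u$.
3. Let $\tilde u$ minimize $\|\Phi u-\Phi x\|$ over $K$-sparse $x$.

**Output:** $\hat u=\tilde u+\frac1m\Psi^\top(\Psi u-\Psi\tilde u)$ and $\hat z_j=\xi_j\hat u_{h(j)}$.

---

The **one-round estimator** is a variant of Algorithm 1 with $z=a$ and $M=\lceil b\ell\rceil$. Here $\Phi$ is an independent $m\times M$ Rademacher matrix, and $\tilde u$ keeps the $K$ entries of $\frac1m\Phi^\top\Phi u$ that are largest in magnitude. The matrix $\Psi$ has $b-m$ rows, and the output uses the factor $1/(b-m)$.

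### 4.2 Screening and Refinement

The adaptive estimators share their first round. Fix an integer $n\ge5$ and put $\eta=1/n$. We describe a first round of $b$ queries, with $n$ dividing $b$, followed by at most $4m$ more. Replacing $b$ by $(1-o(1))b$ restores the budget without changing the bounds of Theorem 3.1.

---
**Algorithm 2:** Screening with unbiased replacement

1. For $j\in[d]$ and $g\in[n]$, draw $V_j^g$ independently and uniformly from the sphere of radius $\sqrt{b/n}$ in $\mathbb R^{b/n}$. Concatenate these into $V_j\in\mathbb R^b$.
2. Query the $b$ entries of $y=\sum_ja_jV_j$. For each group $g$, set $\check a_j^g=\frac nb\langle V_j^g,y^g\rangle$.
3. Set $\chi_j^g=\mathbf 1\big\{\big|\frac1{n-1}\sum_{g'\ne g}\check a_j^{g'}\big|\ge\eta\tau\big\}$ and $F_j=\max_g\chi_j^g$.
4. Obtain a refinement $\tilde a$ from Algorithm 3 or Algorithm 4.

**Output:** $\hat a_j=\frac1n\sum_g\big[(1-\chi_j^g)\check a_j^g+\chi_j^g\tilde a_j\big]$.

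---

The decision to replace the estimate from one group uses only the other groups, which prevents selection bias.

For the **two-round estimator**, the next perturbations are weighted exponentially in the first estimate. Put $\lambda=\frac{\tau}{2(1-\tau^2)}$, $\gamma=\eta^2/16$, and $\phi(y)=\mathbb E_V\cosh(\lambda\langle V,y\rangle)$, where $V$ is an independent copy of $V_1$.

---
**Algorithm 3:** Refinement in one further round

1. Set $L_j=\cosh(\lambda\langle V_j,y\rangle)/\phi(y)$ and $w_j=\min\{L_j+e^{\gamma\ell}F_j,\,H\}$.
2. Run Algorithm 1 on $z_j=\sqrt{w_j}\,a_j$.

**Output:** $\tilde a_j=\hat z_j/\sqrt{w_j}$.

---

The **three-round estimator** first finds the buckets that contain large coordinates and then measures them directly.

---
**Algorithm 4:** Refinement in two further rounds

1. Run Algorithm 1 on $z_j=F_ja_j$. Let $P=\{p:|\hat u_p|\ge\tau/2\}$. If $|P|>m$, reset $P=\emptyset$.
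2. With fresh signs $\xi'_j$, query $u'_p=\sum_{j:h(j)=p}\xi'_ja_j$ for each $p\in P$. In the same round, form the standard estimate $a^\circ$ from $m$ fresh Rademacher perturbations.

**Output:** $\tilde a_j=\xi'_ju'_{h(j)}$ if $h(j)\in P$, and $\tilde a_j=a_j^\circ$ otherwise.

---

## 5 Conclusion

We have determined the best dimension-free accuracy on large gradient coordinates for every number of rounds. The aim behind DAPs, higher accuracy on these coordinates at minimum total variance, can be met with exponentially small error. The optimal exponent is $E(A)$ for two rounds and $A/2$ for three or more.

## References

- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 1996.
- E. Bashan, R. Raich, A. Hero. Optimal two-stage search for sparse targets using convex criteria. *IEEE Trans. Signal Process.*, 2008.
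- H. Cai, D. McKenzie, W. Yin, Z. Zhang. Zeroth-order regularized optimization (ZORO). *SIAM J. Optim.*, 2022.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 2004.
- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- J. Haupt, R. Castro, R. Nowak. Distilled sensing. *IEEE Trans. Inf. Theory*, 2011.
- P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- A. Kamath, E. Price. Adaptive sparse recovery with limited adaptivity. *SODA*, 2019.
- S. Ma, H. Huang. Revisiting zeroth-order optimization: Minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
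- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- E. Price. Efficient sketches for the set query problem. *SODA*, 2011.
- E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- R. Qiu, H. Tong. Gradient compressed sensing. *ICML*, 2024.
- A. Ryabchenko, J. Qian, W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.
- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.
- J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control*, 1992.
- D. Wei, A. Hero. Performance guarantees for adaptive estimation of sparse signals. *IEEE Trans. Inf. Theory*, 2015.

# Appendix

## A Related Works

**Gradient Estimation in ZOO** Ma & Huang (2025) introduced the $\tau$-MSE and studied it experimentally. Cai et al. (2022) and Qiu & Tong (2024) use sparse recovery to estimate approximately sparse gradients, with query counts that grow with $d$. Ryabchenko et al. (2026) study how to exploit directional hints. We assume neither sparsity nor hints.

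**Sketching and Sparse Recovery** Signed hashing comes from CountSketch (Charikar et al., 2004). Indyk et al. (2011) combine it with sparse recovery across rounds. These tools can give the order $\tau^{-2}\log(1/\epsilon)$ in our problem, with an unspecified constant. Locating a large coordinate needs $\Omega(\log\log d)$ queries (Price & Woodruff, 2013), and more with few rounds (Kamath & Price, 2019). Criterion (2) does not require locations. It resembles the set query problem (Price, 2011), in which the decoder is told $S$. To our knowledge, the exact constants, their stabilization at three rounds, and their compatibility with minimum-variance unbiased estimation are new.

**Adaptive Sensing** A spike in a Gaussian background is the hard instance of Price & Woodruff (2013). Averaging the query energy under a null model follows Arias-Castro et al. (2013), and screening before measuring follows Haupt et al. (2011). For noisy measurements of individual coordinates, Bashan et al. (2008) derive square-root allocation rules, and Wei & Hero (2015) bound the resulting gain by Chernoff coefficients. The Cauchy–Schwarz step leading to the cutoff rate also parallels Arıkan (1996). Our upper bounds must in addition handle a worst-case background, which stays the same across queries and may contain coordinates of every size.

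## B Derivation of the Lower Bounds

### B.1 Proof of Theorem 2.3

Fix $\eta>0$, small in terms of $\tau_0$. Constants in $O(\eta)$ depend only on $\tau_0$, and we let $\eta\to0$ after $\ell\to\infty$.

For part (a), let $k$ attain $\Gamma(\tau)$ and put $s=\tau\ell^{-1/4}$. For parts (b) and (c), put $k=\lceil\eta/\tau^2\rceil$ and $s=\tau/\ell$. In all cases define

$$\bar\theta=(1+\eta)\tau,\qquad \sigma^2=1-k\bar\theta^2-2\eta,\qquad N=d-k+1,\qquad \beta=\sigma^2/s^2.$$

Then $k\tau^2\le1$, and $1/N\le2\tau^2/\ell^2$ for large $\ell$. Moreover, $\sigma^2$ is bounded away from zero. In part (a) this follows from $1-k\tau^2\ge\tau^2\Gamma(\tau)$. In parts (b) and (c) we have $\sigma^2\ge1-\tau^2-O(\eta)$, and hence

$$\bar A:=\bar\theta^2/\sigma^2\le(1+O(\eta))A,\qquad \beta\le b\ell. \tag{5}$$

**The prior.** Draw distinct uniform positions $J_1,\dots,J_k$, heights $\theta_l\sim\mathcal N(\bar\theta,s^2)$, and $G\sim\mathcal N(0,I_d)$, independently. Set

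$$a=\sum_{l=1}^k\theta_le_{J_l}+\frac{\sigma}{\sqrt N}G.$$

Given the positions, the coordinates are independent Gaussians with variance at most $3s^2$, and $\mathbb E\|a\|^2=1-2\eta+o(1)$. By Gaussian concentration, each event

$$\mathcal G_l=\{\|a\|\le1,\ \tau<a_{J_l}\le2\tau\}$$

fails with probability at most $3\exp(-\eta^2\tau^2/(24s^2))$.

Let $\bar a$ be $\hat a$ with every entry clipped to $[\tau,2\tau]$. The risk is at least $\sum_l\mathbb E[\mathbf 1_{\mathcal G_l}(\bar a_{J_l}-a_{J_l})^2]$. Since $\mathbb E(\bar a_{J_l}-a_{J_l})^4=O(\tau^4)$, Cauchy–Schwarz gives

$$\text{risk}\ge\sum_{l=1}^k\mathbb E(\bar a_{J_l}-a_{J_l})^2-O\big(e^{-\eta^2\tau^2/(48s^2)}\big). \tag{6}$$

The last term is $e^{-\Omega(\sqrt\ell)}$ in part (a) and $e^{-\Omega(\ell^2)}$ in parts (b) and (c). It is negligible in each case.

**The posterior variance.** Fix $l$. Condition on the estimator's randomness, on the other $k-1$ positions, and on the values of $a$ at those positions. What remains is a deterministic estimator querying $\theta e_J+\sigma G/\sqrt N\in\mathbb R^N$, with $J$ uniform.

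By Gram–Schmidt and padding, we may assume that the queries $v_t$ are orthonormal. There are exactly $b$ of them in parts (a) and (c). In part (b) we allow $b$ in each round. Let $y_t$ be the $t$-th answer multiplied by $\sqrt N/\sigma$, and put

$$x_{j,t}=\sqrt N\,(v_t)_j,\qquad W_j=\sum_tx_{j,t}^2.$$

Given $J$, $\theta$, and the earlier answers, $y_t\sim\mathcal N(\theta x_{J,t}/\sigma,1)$. For every sequence of answers, $\frac1N\sum_jW_j$ equals the number of queries.

Given $J=j$, the vector is Gaussian with covariance $\omega I+s^2e_je_j^\top$, where $\omega=\sigma^2/N$. Each answer imposes one linear constraint determined by the earlier answers. With $p=W_j/N$, the posterior variance of $a_j$ is therefore

$$(\omega+s^2)-\frac{(\omega+s^2)^2p}{\omega+s^2p}=\frac{(\omega+s^2)\,\omega(1-p)}{\omega+s^2p}\ge\psi(W_j),$$

where

$$\psi(W):=\frac{\sigma^2(1-W/N)}{\beta+W}\ge\frac{\sigma^2}{\beta+W}-\frac1N. \tag{7}$$

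Note that $\psi\ge0$ on $[0,N]$. By (6), it suffices to bound $k\,\mathbb E\psi(W_J)$ from below for every such estimator.

**Part (a).** The $W_j$ do not depend on the answers, and $\beta=o(b)$. Jensen's inequality gives

$$k\,\mathbb E\psi(W_J)\ge\frac{k\sigma^2}{\beta+b}-\frac kN\ge(1-O(\eta)-o(1))\frac{\Gamma(\tau)}b.$$

**Part (b).** The event $0\le\theta\le\bar\theta$ has probability at least $1/3$. Fix such a $\theta$. Let $c_j=(x_{j,1},\dots,x_{j,b})$, so that $\frac1N\sum_j\|c_j\|^2=b$. Given $J=j$, the first-round answers have the density $q_j$ of $\mathcal N(\theta c_j/\sigma,I_b)$. These answers determine every $W_j$. By Cauchy–Schwarz,

$$\mathbb E\Big[\frac1{\beta+W_J}\,\Big|\,\theta\Big]=\int\frac1N\sum_j\frac{q_j}{\beta+W_j}\ge\frac1{\beta+2b}\int\Big(\frac1N\sum_j\sqrt{q_j}\Big)^2.$$

Since $\int\sqrt{q_jq_{j'}}=\exp(-\theta^2\|c_j-c_{j'}\|^2/(8\sigma^2))$, the last integral is at least

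$$\mathcal E:=\frac1{N^2}\sum_{j,j'}e^{-\bar A\|c_j-c_{j'}\|^2/8}.$$

By Markov's inequality, at least a fraction $\eta/2$ of the $c_j$ satisfy $\|c_j\|^2\le(1+\eta)(b+1)$. Keep only these. Append one coordinate to each so that it lies on the sphere of that squared radius in $\mathbb R^{b+1}$. This does not decrease any distance.

The Gaussian kernel is positive definite, so its energy is a convex functional of the probability measure. The energy is also rotation invariant. Averaging over rotations shows that the uniform measure minimizes it on the sphere. Lemma B.1 and the concavity of $E$ now give

$$\mathcal E\ge\frac{\eta^2}4\,\mathcal B_{b+1}\big((1+\eta)\bar A\big)\ge e^{-(1+O(\eta))bE(A)-o(\ell)}.$$

Finally, $k/(\beta+2b)\ge\eta/(\ell(\ell+2))$ by (5). The loss $k/N\le2e^{-2bE(A)}$ from (7) is negligible. This proves (b).

**Part (c).** Again fix $\theta\in[0,\bar\theta]$. Let $\mathbb P_0$ be the law under which $J$ is uniform and the answers $y\sim\mathcal N(0,I_b)$ are independent of $J$. Put $Z=\sum_tx_{J,t}y_t$. Each $x_{j,t}$ depends only on earlier answers, so $\mathbb E_0Z^2=\mathbb E_0W_J=b$. Hence the event

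$$\mathcal A=\big\{W_J\le(1+\eta)b,\ |Z|\le2\sqrt{b/\eta}\big\}$$

has $\mathbb P_0(\mathcal A)\ge\frac\eta{1+\eta}-\frac\eta4\ge\frac\eta4$. On $\mathcal A$, the true law of $(J,y)$ has density

$$\exp\Big(\frac\theta\sigma Z-\frac{\theta^2}{2\sigma^2}W_J\Big)\ge\exp\Big(-2\sqrt{\bar Ab/\eta}-\frac{(1+\eta)\bar Ab}2\Big)$$

with respect to $\mathbb P_0$. Also on $\mathcal A$, we have $k\psi(W_J)\ge\eta\sigma^2/(2\ell(\ell+2))$. Therefore

$$k\,\mathbb E\psi(W_J)\ge e^{-(1+O(\eta))bA/2-o(\ell)},$$

which proves (c). □

### B.2 Supporting Lemma

**Lemma B.1.** *Let $V,V'$ be independent and uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$, and let $\mathcal B_p(A)=\mathbb Ee^{-A\|V-V'\|^2/8}$. As $p\to\infty$, uniformly for $A$ in any bounded interval $(0,A_0]$,*

$$\log\mathcal B_p(A)=-pE(A)+o(pA).$$

*Proof.* We have $\mathcal B_p(A)=\mathbb Ee^{-pA(1-\rho)/4}$, where $\rho$ has density proportional to $(1-\rho^2)^{(p-3)/2}$ on $(-1,1)$. Laplace's method gives $-\frac1p\log\mathcal B_p(A)\to E(A)$. These functions are $\frac12$-Lipschitz in $A$, so the convergence is uniform on $[0,A_0]$. This proves the claim for $A\ge\delta$, for any fixed $\delta>0$.

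For $A<\delta$, use $1\le\mathbb Ee^{t\rho}\le e^{t^2/(2p)}$ and $-\log(1-\rho^2)\ge\rho^2$. They show that both $-\frac1p\log\mathcal B_p(A)$ and $E(A)$ lie in $[A/4-A^2/32,\,A/4]$. The two therefore differ by at most $\delta A/32$. □

## C Analysis of the Estimators

A random vector $X\in\mathbb R^p$ is *sub-Gaussian with proxy $\nu$* if $\mathbb Ee^{\langle x,X\rangle}\le e^{\nu\|x\|^2/2}$ for all $x$. Integrating over a Gaussian $x$ gives

$$\mathbb Ee^{\|X\|^2/(4\nu)}\le2^{p/2}. \tag{8}$$

Rademacher vectors and the columns $V_j$ have proxy $1$.

Call $j$ *light* if $|a_j|\le\tau\ell^{-1/4}$. At most $K/2$ coordinates are not light, and $|S|\le\tau^{-2}\le\min\{K,m\}$. For a vector $z$, write $T(z)$ for its squared norm after its $K$ largest entries in magnitude are removed.

### C.1 Proof of Theorem 3.1

**Part (a).** Let $u^S$ be the hashed image of the restriction of $a$ to $S$. Put $t=\|u-u^S\|$ and $\varrho=\|u-\tilde u\|$. The random signs give $\mathbb E\|u\|^2\le1$ and $\mathbb Et^2\le1-|S|\tau^2$.

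Let $e=\frac1m\Phi^\top\Phi u-u$, and let $\zeta$ be the norm of its $2K$ largest entries in magnitude. Both $\tilde u$ and $u^S$ are $K$-sparse, and $\tilde u$ is at least as close to $u+e$ as $u^S$ is. Hence

$$\varrho^2-t^2\le2\langle e,\tilde u-u^S\rangle\le2\zeta(\varrho+t),$$

so $\varrho\le t+2\zeta$.

Given $u\ne0$, each $e_p$ has proxy $\nu=\|u\|^2/m$. Jensen's inequality gives

$$\frac{\zeta^2}{8K\nu}\le\log\Big(\frac1{2K}\sum_p\exp\frac{e_p^2}{4\nu}\Big).$$

With (8), this yields $\mathbb E\zeta^2\le\frac{8K}m\log\frac MK=o(1)$. Thus $\mathbb E\varrho^2\le1-|S|\tau^2+o(1)$.

By Lemma C.2(i), the estimator is unbiased and every coordinate has variance at most

$$\frac{\mathbb E\varrho^2}{b-m}+\frac1M\le\frac{1-|S|\tau^2+o(1)}b.$$

Summing over $S$ and over $[d]$ proves (a).

**The common first round.** For parts (b) and (c) we fix $\eta$. The stated bounds follow by letting $\eta\to0$ sufficiently slowly as $\ell\to\infty$.

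The errors $e_j^g=\check a_j^g-a_j$ are independent across $g$, with proxy $\frac nb(1-a_j^2)$. Therefore, for large $\ell$,

$$\mathbb P(\chi_i^g=0)\le p_*:=e^{-(1-\eta)^3bA/2}\quad(i\in S), \tag{9}$$

$$\mathbb P(F_j=1)\le2n\,e^{-(1-\eta)\eta^2\ell/8}\le e^{-\gamma\ell}\quad(j\text{ light}). \tag{10}$$

Write

$$\hat a_j-a_j=X_j+\Big(\frac1n\sum_g\chi_j^g\Big)(\tilde a_j-a_j),\qquad X_j=\frac1n\sum_g(1-\chi_j^g)e_j^g.$$

Since $\chi_j^g$ and $e_j^g$ are independent, $\mathbb EX_j=0$. Both refinements are unbiased given the first round: Algorithm 3 by Lemma C.2(i), and Algorithm 4 because its last round uses fresh signs. Thus $\hat a$ is unbiased for every $a$, and

$$\mathbb E(\hat a_j-a_j)^2\le\mathbb EX_j^2+\Delta_j,\qquad \Delta_j:=\mathbb E\big[F_j(\tilde a_j-a_j)^2\big].$$

By convexity and the same independence, $\mathbb EX_j^2\le n/b$ for all $j$, and $\mathbb EX_i^2\le np_*/b$ for $i\in S$.

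For light $j$, the variable $X_j$ differs from $\frac1n\sum_ge_j^g$ by a term with second moment at most $ne^{-\gamma\ell}/b$. Hence $\mathbb EX_j^2\le(1+o(1))/b$. Only $o(b)$ coordinates are not light, and $d\ge b$. We conclude that

$$\mathbb E\|\hat a-a\|^2\le(1+o(1))\frac db+\sum_{j=1}^d\Delta_j,\qquad \tau\text{-MSE}\le\frac n\ell p_*+\sum_{i\in S}\Delta_i. \tag{11}$$

It remains to bound the $\Delta_j$.

**Part (b).** We have $T(z)\le\sum_{l\text{ light}}w_la_l^2$ and $\|z\|^2\le H$. Also $w_j\ge e^{\gamma\ell}$ whenever $F_j=1$. Lemma C.2 therefore gives

$$\Delta_j\le\frac{e^{o(\ell)}}m\max_{l\text{ light}}\mathbb E\Big[F_j\frac{w_l}{w_j}\Big]+\frac1{bH}. \tag{12}$$

Let $l$ be light and put $y'=y-a_lV_l$. For every $V$ of norm $\sqrt b$,

$$|\lambda\langle V,y-y'\rangle|\le\lambda b|a_l|=O(\ell^{3/4}).$$

Hence $L_l\le e^{o(\ell)}\cosh(\lambda\langle V_l,y'\rangle)/\phi(y')$. The last ratio has mean $1$, because $V_l$ is independent of $y'$. With (10), we get $\mathbb Ew_l\le e^{o(\ell)}$. Then (12) gives

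$$\Delta_j\le\frac{e^{-\gamma\ell+o(\ell)}}m+\frac1{bH}=o(1/b)$$

for every $j$. This proves the bound on the total variance.

Now let $i\in S$. By symmetry assume $a_i>\tau$. Since $w_i\ge\min\{L_i,H\}$,

$$\frac{w_l}{w_i}\le\frac{w_l}H+\frac{L_l}{L_i}+\frac{e^{\gamma\ell}}{L_i}. \tag{13}$$

The inequality $1/\cosh t\le2e^{-t}$ gives

$$\frac{L_l}{L_i}\le\sum_\pm e^{\lambda\langle D_\pm,y\rangle},\qquad D_\pm=\pm V_l-V_i.$$

All columns have the same norm. For either sign, it follows that $\langle D,V_i\rangle=-\|D\|^2/2$ and $|\langle D,V_l\rangle|\le2b$. The vector $y-a_iV_i-a_lV_l$ is independent of $(V_i,V_l)$ and has proxy $1-\tau^2$. Therefore

$$\mathbb E\big[e^{\lambda\langle D,y\rangle}\,\big|\,V_i,V_l\big]\le\exp\Big(\frac{\lambda^2(1-\tau^2)-\lambda\tau}2\|D\|^2+O(\ell^{3/4})\Big)=e^{-A\|D\|^2/8+o(\ell)}.$$

The groups are independent, so Lemma B.1 gives

$$\mathbb E[L_l/L_i]\le e^{o(\ell)}\,\mathcal B_{b/n}(A)^n=e^{-bE(A)+o(\ell)}.$$

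The same bound holds for $\mathbb E[1/L_i]$. To see this, append a coordinate $l$ with $a_l=0$; its $L_l$ has mean $1$ given all other columns.

Substituting into (13) and (12), and using $|S|\le m$, we obtain

$$\sum_{i\in S}\Delta_i\le e^{-bE(A)+\gamma\ell+o(\ell)}.$$

Finally, $p_*\le e^{-bA/4}\le e^{-bE(A)}$ because $\eta\le1/5$. Since $\gamma\to0$ with $\eta$, (11) proves (b).

**Part (c).** For any $j$, the other coordinates in its bucket have expected squared norm at most $1/M$. Hence

$$\Delta_j\le\frac1M+\frac1m\,\mathbb P\big(F_j=1,\ h(j)\notin P\big). \tag{14}$$

By (10),

$$\sum_j\Delta_j\le\frac dM+\frac{K+de^{-\gamma\ell}}m=o(d/b),$$

which gives the total variance. By (11) and (14), it remains to show that for $i\in S$ and every fixed $C>0$,

$$\mathbb P\big(F_i=1,\ h(i)\notin P\big)=O(e^{-C\ell}). \tag{15}$$

*Step 1: screening leaves a nearly sparse vector.* Put $B^2=4C+2$ and $\mathcal Y=\{\|y\|\le B\sqrt b\}$. By (8), $\mathbb P(\mathcal Y^c)\le e^{-Cb}\le e^{-C\ell}$. Put $c=\eta^2/(100B^2)$, and fix an integer $q>(C+1)/c$.

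Take distinct light coordinates $j_1,\dots,j_q$, and obtain $y'$ from $y$ by deleting their contributions. Then $\|y-y'\|=o(\tau\sqrt b)$, so $\mathcal Y$ implies $\|y'\|\le2B\sqrt b$. For each of these coordinates $j$, the event $F_j=1$ implies

$$\max_g\Big|\sum_{g'\ne g}\langle V_j^{g'},(y')^{g'}\rangle\Big|\ge\frac{\eta\tau b}2.$$

Given $y'$, these $q$ events are independent. When $\|y'\|\le2B\sqrt b$, each has probability at most $2n\,e^{-\eta^2\ell/(32B^2)}\le e^{-2c\ell}$. Thus

$$\mathbb E[\mathbf 1_{\mathcal Y}F_{j_1}\cdots F_{j_q}]\le e^{-2cq\ell}.$$

For large $\ell$ we have $q\le K/2$. So the sum of $z_j^2$ over light $j$, with any $q$ or fewer terms removed, is at least $T(z)$. Summing over one index at a time gives

$$T(z)^q\le\sum_{j_1,\dots,j_q\text{ distinct and light}}z_{j_1}^2\cdots z_{j_q}^2.$$

Since $z_j^2=F_ja_j^2$ and $\|a\|\le1$, we get $\mathbb E[\mathbf 1_{\mathcal Y}T(z)^q]\le e^{-2cq\ell}$. For $\varrho=\|u-\tilde u\|$, Lemma C.2(ii) and Markov's inequality now give

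$$\mathbb P(\varrho^2>e^{-c\ell})\le e^{-C\ell}+e^{-cq\ell+o(\ell)}=O(e^{-C\ell}).$$

*Step 2: the second round finds the bucket.* Condition on the first round and on $(h,\xi)$, and suppose $\varrho^2\le e^{-c\ell}$. Call a bucket $p$ *bad* if $|\hat u_p-u_p|>\tau/4$. By Lemma C.2(i) and $m\tau^2\ge1$, each bucket is bad with probability at most $2\exp(-e^{c\ell}/32)$.

Since $M/m\le2\ell H^2$, Markov's inequality shows that, outside an event of probability $O(e^{-C\ell})$, at most $m/2$ buckets are bad and $h(i)$ is not one of them. Moreover, $\tilde u$ is $K$-sparse and $\varrho\le1$, so at most $K+16\tau^{-2}\le m/2$ buckets have $|u_p|\ge\tau/4$. Hence $P$ is not reset, and it contains $h(i)$ whenever $|u_{h(i)}|\ge3\tau/4$.

Finally, without conditioning on $\varrho$, Chebyshev's inequality gives

$$\mathbb P\big(F_i=1,\ |u_{h(i)}|<3\tau/4\big)\le\frac{16}{M\tau^2}=O(e^{-C\ell}).$$

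A union bound proves (15), and hence (c). □

### C.2 Supporting Lemmas

We use the following consequence of Proposition 10.4 of Halko et al. (2011). If $G$ is an $m\times p$ standard Gaussian matrix with $4\le p\le m/2$, then for all $t\ge1$,

$$\mathbb P\Big(s_{\min}(G/\sqrt m)\le\frac1{2et}\Big)\le t^{-m/2}. \tag{16}$$

**Lemma C.1.** *With the parameters (4), there is a matrix $\Phi\in\mathbb R^{m\times M}$ whose columns have norm at most $\ell$ and which satisfies $\|\Phi x\|\ge e^{-o(\ell)}\|x\|$ for every $2K$-sparse $x$.*

*Proof.* Take independent $\mathcal N(0,1/m)$ entries. Apply (16) to every set of $2K$ columns, with $t=(e^2M/(2K))^{4K/m}$. There are at most $(eM/(2K))^{2K}$ such sets, so the total failure probability is at most $e^{-2K}$. Moreover,

$$\log t=O(\ell^{-1/4}\ell^{9/8})=o(\ell).$$

By (8), some column has norm above $\ell$ with probability at most $M2^{m/2}e^{-m\ell^2/4}=o(1)$. Both properties therefore hold with positive probability. □

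**Lemma C.2.** *In Algorithm 1, let $\varrho=\|u-\tilde u\|$.*

*(i) Given $(h,\xi,\tilde u)$, each $\hat u_p-u_p$ is sub-Gaussian with proxy $\varrho^2/m$. Each $\hat z_j$ is unbiased, with variance at most $\mathbb E\varrho^2/m+\|z\|^2/M$. This holds for any $M$, any number $m$ of rows of $\Psi$, and any rule for $\tilde u$ that does not use $\Psi$.*

*(ii) With the parameters (4) and the matrix of Lemma C.1, $\mathbb E\varrho^{2q}\le e^{o(\ell)}T(z)^q$ for every fixed integer $q\ge1$.*

*Proof.* For (i), write

$$\hat u_p-u_p=\frac1m\sum_{t=1}^m\sum_{p'\ne p}\Psi_{tp}\Psi_{tp'}(u-\tilde u)_{p'}.$$

The products $\Psi_{tp}\Psi_{tp'}$ are independent signs, which gives the proxy. The hashing error $\xi_ju_{h(j)}-z_j$ has mean zero and variance at most $\|z\|^2/M$. The two errors are uncorrelated because the first is conditionally centered.

For (ii), write $u=u^1+u^2$, where $u^1$ is the hashed image of the $K$ largest entries of $z$ in magnitude. Since $u^1$ is $K$-sparse, the definition of $\tilde u$ gives $\|\Phi(\tilde u-u^1)\|\le2\|\Phi u^2\|$. By Lemma C.1,

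$$\varrho\le\|u^2\|+e^{o(\ell)}\|\Phi u^2\|.$$

Condition on $h$ and apply the Khintchine–Kahane inequality,

$$\mathbb E\Big\|\sum_j\xi_jx_j\Big\|^{2q}\le C_q\Big(\sum_j\|x_j\|^2\Big)^q.$$

It gives $\mathbb E\|u^2\|^{2q}\le C_qT(z)^q$ and $\mathbb E\|\Phi u^2\|^{2q}\le C_q\ell^{2q}T(z)^q$, which proves (ii). □

## D Limitations

First, the upper bounds use exact directional derivatives of one function and a known bound on the gradient norm. We do not analyze them under finite $\mu$ or evaluation noise. Second, the results concern query counts. The decoder in Algorithm 1 searches over supports, and the $o(1)$ terms decay slowly. Third, the two-round lower bound needs $d/b$ to be polynomially large in $1/\epsilon$, and we have not determined the two-round exponent in smaller dimensions. Finally, we make no claim that a smaller $\tau$-MSE improves the worst-case convergence rate of SGD.
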